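# Learning Interactions of Any Order in Sparse and Bounded Multivariate Bernoulli Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multivariate Bernoulli model describes $K$ binary responses by conditional log odds ratios of all orders, which may depend on features. The general methods with guarantees take time $K^{\Theta(r)}$ to find interactions of order $r$ from independent observations. This cost is usually regarded as unavoidable, because the model can encode a noisy parity.

We show that sparsity of the log odds ratios removes the order from the exponent of $K$. Suppose that each node belongs to at most $s$ non-zero log odds ratios, whose absolute values sum to at most $\lambda$. Then all log odds ratios of order at most $r$ can be estimated within $\eta$ from $n=\eta^{-2}e^{C(r+s\log^2 3s)}\log K$ observations in time $n^2K^{C\log^2 3s}$, where $C$ depends only on $\lambda$. With features, the estimate is made at a given feature value from $n$ observations close to it. If only the conditional log odds of each node are bounded by $\lambda$, the exponent is still polylogarithmic in $s$. No hierarchy, irrepresentable condition, correlation decay or random perturbation is assumed. An exponent of order $\log s$ is necessary for statistical query algorithms.

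For fixed $s$ and $\lambda$ and no features, it follows that the distribution can be learned in total variation in polynomial time, with no restriction on the order.

## Chapter 1. Overview

A multivariate Bernoulli (MVB) model for $Y\in\{0,1\}^K$ given features $X$ has one conditional log odds ratio $f^\omega(X)$ for each non-empty set $\omega$ of nodes. Two nodes are linked in the graph when some non-zero $f^\omega$ contains both. Learning a sparse model therefore means locating a few non-zero functions among $2^K-1$ candidates.

Ding (2012) [7] proposed the Structure Lasso (SLasso) for this task and proved its consistency for fixed $K$ under an irrepresentable condition. For large graphs, that thesis uses a greedy search from lower to higher orders, related to the active set method of Schmidt and Murphy (2010) [15]. The search has no guarantee. This leaves the question of whether sparsity of the log odds ratios is enough to make interactions of all orders learnable in polynomial time.

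Later work has treated the order as the obstacle. Klivans and Meka (2017) [14], Hamilton et al. (2017) [9] and Vuffray et al. (2020) [17] learn models of order $r$ without irrepresentability, in time $K^{\Theta(r)}$. For unrestricted order, truncation at $r\asymp\log K$ gives time $K^{O(\log K)}$. Abbeel et al. (2006) [1] use essentially the MVB parameterization, but search over whole Markov blankets. Bresler et al. (2014) [4] and Klivans and Meka [14] explained the exponent by embedding a noisy parity in the model. Gaitonde et al. (2024) [8] avoid this barrier by observing Glauber dynamics. In the related problem of learning Boolean functions, Kalai et al. (2009) [13] avoid it by perturbing the distribution at random.

Our starting point is that a parity is not sparse in the MVB parameterization. A parity of $r$ nodes needs $2^{r-1}$ log odds ratios at each of them. With $s$ per node, it forces an exponent of only about $\log_2 s$. We prove that no bounded model is much harder.

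1. **Detection.** In a bounded model, a sparse combination of interactions of any orders has a detectable effect on some event involving polylogarithmically many (in $s$) nodes (Theorem 4.4).
2. **Estimation.** A search over such events estimates all log odds ratios up to any chosen order. The exponent of $K$ is $O(\log^2 s)$ at bounded width, and $O(\log^8 s)$ when only the conditional log odds are bounded (Theorem 4.7).
3. **Consequences.** For fixed sparsity and bounds, the graph is recovered in polynomial time when the orders are $O(\log K)$ and the signals are at least inverse polynomial. A fixed number of smooth features is allowed (Corollary 4.8). Without features, the distribution is learned in polynomial time with no condition on orders or signal sizes (Corollary 4.9).

To our knowledge, this is the first worst-case guarantee for sparse MVB models from independent observations with an exponent independent of the order. It improves on $K^{\Theta(r)}$ when $r$ is large compared with our exponent. It gives no gain for hierarchical models, where $s\ge2^{r-1}$. The sample size is exponential in $r$, which is necessary, and also grows exponentially with $s$. Features are handled by local averaging, at a cost exponential in their dimension.

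Several earlier ideas are related to ours or used in the proofs. Blum and Singh (1990) [3] learn functions of $s$ conjunctions from noiseless examples with an exponent linear in $s$. That is also the exponent one would expect here from guessing one zero in each competing interaction. Chen and Moitra (2019) [5] show that mixtures of $s$ subcubes are determined by moments of order $O(\log s)$. This is the closest analogue of Theorem 4.4, but it relies on independent coordinates and on linearity. Lemma 4.1 uses approximate inclusion-exclusion (Kahn et al. (1996) [11]), in the spirit of population recovery (Wigderson and Yehudayoff (2012) [18], De et al. (2016) [6]). The case distinction in Lemma 4.3 resembles the use of spread families in Alweiss et al. (2021) [2]. Our reweighting by odds is a form of interaction screening [17].

The paper is organized as follows. Chapter 2 introduces the model, Chapter 3 gives the algorithm, and Chapter 4 proves the guarantees. Chapter 5 concludes. The notations are collected in Table 1.1. Throughout, $K\ge 2$, and $C$ denotes a constant that depends only on $\lambda$ and may change from line to line.

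**Table 1.1 Notations**

| Symbol | Description |
|---|---|
| $\Omega$ | Set of nodes $\{1,\dots,K\}$ |
| $y^\omega$ | $\prod_{j\in\omega}y_j$ |
| $1_v$ | Point with ones exactly on the set $v$ |
| $y[R\to1]$ | $y$ with the coordinates in $R$ set to $1$ |
| $\mu(g)$ | $\sum_y\mu(y)g(y)$ |
| $\Vert\Delta\Vert_*$ | Sum of the absolute coefficients of a polynomial $\Delta$ |
| $s,\ \lambda,\ W$ | Sparsity, bound on the log odds, width |
| $\Lambda$ | $\log^2(3s)\,\log^3W$ |
| $\delta$ | $1/(1+e^{\lambda+1})$ |

## Chapter 2. Sparse Multivariate Bernoulli Models

### 2.1 Formulation

The model is

$$P(Y=y\mid X=x)\propto\exp\Big\{\sum_{\emptyset\ne\omega\subseteq\Omega}f^\omega(x)\,y^\omega\Big\}. \tag{2.1}$$

The log odds of $Y_j$ given the features and the other responses are

$$\psi_j(x,y)=\sum_{\omega\ni j}f^\omega(x)\,y^{\omega\setminus\{j\}}. \tag{2.2}$$

We use two assumptions at a feature value $x$.

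- **(A1)** Each node belongs to at most $s$ sets $\omega$ with $f^\omega(x)\neq0$.
- **(A2)** $|\psi_j(x,y)|\le\lambda$ for all $j$ and $y$, where $\lambda\ge1$.

The *width* $W\ge\max(3,\lambda)$ is an upper bound on $\max_j\Vert\psi_j(x,\cdot)\Vert_*$.

**Example 2.1.** A model with main effects and disjoint interactions of order $r$ has $s=2$. The cover of each interaction, which is what SLasso selects, has $2^r-1$ sets.

All polynomials $\Delta=\sum a_\omega y^\omega$ are multilinear, and a *term* is a set $\omega$ with $a_\omega\ne0$. A variable is *relevant* if it belongs to a term. The norm $\Vert\cdot\Vert_*$ is submultiplicative. Fixing variables never increases $\Vert\Delta\Vert_*$, $\Vert\Delta\Vert_\infty$ or the number of terms, although fixing a variable to $1$ may merge terms and cancel them.

The next lemma shows that (A1) and (A2) already control the width. Its halving argument is as in [18].

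**Lemma 2.2.** *If $\Delta$ has $s$ terms, then $\max|a_\omega|\le(4s)^{\log_2s}\Vert\Delta\Vert_\infty$. Hence, under (A1) and (A2), one can choose $W$ with $\Lambda\le C\log^8(3s)$.*

*Proof.* We use induction on $s$. The case $s=1$ is clear. If the second largest absolute coefficient is at most $1/(2s)$ times the largest, evaluate $\Delta$ at the all-ones point. Otherwise take $j$ in exactly one of the two corresponding terms, and write $\Delta=\Delta_0+y_j\Delta_1$. Both parts have sup norm at most $2\Vert\Delta\Vert_\infty$ and a coefficient of size at least $\max|a_\omega|/(2s)$. One of them has at most $s/2$ terms. Finally, $4s(2s)^{\log_2s-1}\le(4s)^{\log_2s}$. ∎

### 2.2 Regular Measures and Features

**Definition 2.3.** A positive measure $\mu$ on $\{0,1\}^V$ is *$(\lambda,W,\zeta)$-regular*, where $\zeta\le1$, if for each $j$ there is a polynomial $\psi_j$ in the other variables such that

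$$\Vert\psi_j\Vert_\infty\le\lambda,\qquad\Vert\psi_j\Vert_*\le W,\qquad\Big|\log\frac{\mu(y[j\to1])}{\mu(y[j\to0])}-\psi_j(y)\Big|\le\zeta\quad\text{for all }y.$$

A *subcube of codimension $t$* is obtained by fixing $t$ variables. The restriction of a regular measure to a subcube is regular in the free variables. We do not normalize restrictions unless we say so. All single-site conditional probabilities lie in $[\delta,1-\delta]$. Therefore, if a subcube $A'$ is obtained from $A$ by fixing $t$ more variables,

$$\delta^t\mu(A)\le\mu(A')\le(1-\delta)^t\mu(A). \tag{2.3}$$

**Definition 2.4.** A set $\mathcal X_0$ of feature values is a *$\zeta$-window* at $x_0$ if $|\psi_j(x,y)-\psi_j(x_0,y)|\le\zeta$ for all $x\in\mathcal X_0$, $j$ and $y$.

Without features this condition is empty. Suppose instead that the $f^\omega$ lie in a Reproducing Kernel Hilbert Space $\mathcal H$ with kernel $\mathcal K$, and that

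$$\sum_{\omega\ni j}\Vert f^\omega\Vert_{\mathcal H}\le\Theta\quad\text{for all }j. \tag{2.4}$$

Then the ball of radius $\zeta/\Theta$ about $x_0$ in the kernel distance $\Vert\mathcal K(x,\cdot)-\mathcal K(x',\cdot)\Vert_{\mathcal H}$ is a $\zeta$-window.

If (A2) holds at $x_0$ with width $W$, the law of $Y$ given $X\in\mathcal X_0$ is $(\lambda,W,\zeta)$-regular, with polynomials $\psi_j(x_0,\cdot)$. This follows by integrating the identity $P(y[j\to1]\mid x)=e^{\psi_j(x,y)}P(y[j\to0]\mid x)$ over the window.

## Chapter 3. Subcube Search for Graph Learning

### 3.1 The Contrast on a Cell

We have $n$ independent observations from the law of $Y$ given $X\in\mathcal X_0$, and we write $\psi_j=\psi_j(x_0,\cdot)$. Fix a node $u$. A *cell* $B$ is a subcube in the variables other than $y_u$. The observations in $B$ are *cases* if $Y_u=1$ and *controls* if $Y_u=0$.

Let $\mu$ be the probability law of the free variables among the controls in $B$, and define

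$$\theta_B=\log\mu(e^{\psi_u}),\qquad\Delta=\psi_u|_B-\theta_B,\qquad\nu=(e^\Delta-1)\mu. \tag{3.1}$$

Up to an error of order $\zeta$, the *contrast* $\nu$ is the law of the cases minus the law of the controls. For a free variable $j$, put

$$o_j(y)=\frac{\mu(y[j\to1])}{\mu(y[j\to0])},\qquad g_j=y_j-(1-y_j)\,o_j. \tag{3.2}$$

Divide the sample into halves. On the controls of the first half, fit a logistic regression of $y_j$ over polynomials in the other free variables with degree at most $k_2$ and $\Vert\cdot\Vert_*\le W$. The mean loss is minimized to within $\gamma'$. Clip the fitted probabilities to $[\delta,1-\delta]$, let $\hat o_j$ be their odds, and put $\hat g_j=y_j-(1-y_j)\hat o_j$.

On the second half, let $\hat\nu(g)$ be the mean of $g$ over the cases minus its mean over the controls. Let $\hat\theta_B$ be the logarithm of the ratio of the number of cases to the number of controls.

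### 3.2 The Search

The algorithm grows a tree of cells for each node. Step 2 is designed for long interactions and Step 3 for short ones. Inside a cell, $A$ denotes a subcube in the free variables.

> **Algorithm 1: Split$(B)$**
>
> 1. Let $\hat m$ be the maximum of $|\hat\nu(A)|$ over $A$ of codimension at most $k$. If $\hat m\le\tau$, make $B$ a leaf with value $\hat\theta_B$.
> 2. Otherwise, if some $A$ of codimension between $k_1$ and $3k_1$ has $|\hat\nu(A)|\ge\kappa^7\hat m/2$, return the set of variables fixed by $A$.
> 3. Otherwise, maximize $|\hat\nu(\hat g_j1_A)|$ over free $j$ and over $A$ of codimension at most $k$ that leave $j$ free. Return $\{j\}$.

> **Algorithm 2: Subcube Search**
>
> 1. For each node $u$, start with the whole cube as the only cell. Apply Split to each new cell, and divide the cell according to all values of the returned variables. A cell of codimension above $D$, or with an empty group of observations, becomes a leaf with value $0$.
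> 2. Let $\hat\psi_u$ be the function that equals the leaf value on each leaf, and expand it as a polynomial.
> 3. For $|\omega|\le r$ and $u=\min\omega$, let $\hat f^\omega$ be the coefficient of $y^{\omega\setminus\{u\}}$ in $\hat\psi_u$. Only the non-zero coefficients are listed.

### 3.3 Parameter Tuning

The inputs are $s,\lambda,W$, a target order $r\ge1$ and an accuracy $\eta\in(0,1]$. For a sufficiently large $C_0=C_0(\lambda)$, we set

$$k=\lceil C_0\Lambda\rceil,\quad\kappa=e^{-k},\quad k_1=\lceil20k/\delta\rceil,\quad D=2r+3k_1s,\quad\tau=\eta\kappa^2(\delta/2)^r,$$

$$\gamma=\delta^{2k_1}\kappa^4,\quad\gamma'=\delta^4\gamma^2/3,\quad k_2=\lceil\delta^{-1}\log(W/\gamma')\rceil .$$

The search sizes $k$, $k_1$ and $k_2$ are all at most $C\Lambda$. None of them depends on $r$ or $\eta$.

## Chapter 4. Theoretical Results

### 4.1 Sparse Interactions Are Visible at Low Order

In this section $\mu$ is any $(\lambda,W,\zeta)$-regular measure, and $\Delta\neq0$ is any polynomial with at most $s$ terms. The *mass* of a term is $m_\omega=|a_\omega|\,\mu(y^\omega)$, and $M=\max_\omega m_\omega$. Put

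$$h=\lceil\log4s\rceil,\qquad\ell(L)=c_0L^{2/3}h^{1/3}\quad\text{for integers }L\ge h,$$

where $c_0\ge1$ is a suitable absolute constant. What matters is that $\ell(L)/L$ is small when $L/h$ is large.

**Lemma 4.1.** *Let $(b_v)$ be real numbers indexed by at most $s$ sets, each of size at most $L$, where $L\ge h$. Then some subset $R$ of one of these sets satisfies*

$$|R|\le\ell(L),\qquad\Big|\sum_{v\supseteq R}b_v\Big|\ge e^{-\ell(L)}\max_v|b_v|.$$

*Proof.* See Appendix A.1. ∎

The first use of this lemma is to control cancellation when variables are fixed to $1$.

**Lemma 4.2.** *Let $\omega$ be a term, and let $T\subseteq\omega$ have size $L\ge h$. There is $T'\subseteq T$ with $|T\setminus T'|\le\ell(L)$ such that, after the variables in $T'$ are fixed to $1$, some term has mass at least $e^{-\ell(L)}m_\omega$.*

*Proof.* Apply Lemma 4.1 to the non-zero numbers $b_v=a_{(\omega\setminus T)\cup v}$, $v\subseteq T$, and put $T'=T\setminus R$. After the restriction, the coefficient of $y^{\omega\setminus T'}$ is $\sum_{v\supseteq R}b_v$. The restricted measure of this monomial is $\mu(y^\omega)$. ∎

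Call a term *heavy* if $m_\omega\ge e^{-H}M$, and call the intersection of the heavy terms the *core*. The next lemma reduces any sparse polynomial, up to light terms, to one monomial times a polynomial of low degree.

**Lemma 4.3.** *Let $L\ge h$ and $H=\delta L/50$, and suppose that $H\ge\max\{\ell(L),\log(1/\delta)\}$. One can fix at most $10hL$ variables so that $M$ decreases by a factor of at most $e^{20hH}$, and every heavy term of the restricted polynomial has fewer than $L$ variables outside its core.*

*Proof.* Put $\beta=4/(\delta L)\le1$, and consider the potential

$$\Psi=\sum_\omega(m_\omega/M)^\beta\in[1,s].$$

Let $\pi$ be the probability distribution on the terms proportional to $m_\omega^\beta$. Suppose that a heavy term contains a set $T$ of $L$ variables outside the core. We find a restriction that reduces $\Psi$.

*Case 1: some $j\in T$ has $\pi\{\omega:j\in\omega\}\ge1/4$.* Fix $y_j=0$. This removes the terms containing $j$ and increases no mass, so $\sum m_\omega^\beta$ is multiplied by at most $3/4$. Since $j$ is outside the core, some heavy term survives. By (2.3), its new mass is at least $\delta e^{-H}M\ge e^{-2H}M$.

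*Case 2: there is no such $j$.* The mean of $|\omega\cap T|$ under $\pi$ is below $L/4$. Hence the terms with $|\omega\cap T|\le L/2$ have probability at least $1/2$. Fix to $1$ the set $T'$ given by Lemma 4.2. Each of these terms misses at least $L/2-\ell(L)\ge L/4$ variables of $T'$. By (2.3), its contribution $m_\omega^\beta$ is multiplied by at most $(1-\delta)^{\beta L/4}\le e^{-1}$.

The other contributions do not increase. Merging terms cannot increase the sum, because $t\mapsto t^\beta$ is subadditive. So $\sum m_\omega^\beta$ is multiplied by at most $\frac12+\frac1{2e}\le\frac34$. By Lemma 4.2, the new maximum mass is at least $e^{-\ell(L)-H}M\ge e^{-2H}M$.

In both cases at most $L$ variables are fixed, and $\Psi$ is multiplied by at most $\frac34e^{2\beta H}=\frac34e^{0.16}<0.9$. We recompute the heavy terms and repeat. Since $1\le\Psi\le s$, the process stops after at most $10h$ steps. ∎

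**Theorem 4.4.** *For every $\lambda\ge1$ there is $C$ with the following property. Let $W\ge3$ and $k\ge C\Lambda$, and let $\mu$ be $(\lambda,W,e^{-k})$-regular. Suppose that $\Delta$ has at most $s$ terms, of any sizes, with $\Vert\Delta\Vert_\infty\le\lambda$ and $\Vert\Delta\Vert_*\le W$. Then the signed measure $\nu=(e^\Delta-1)\mu$ satisfies*

$$|\nu(A)|\ge e^{-k}M$$

*for some subcube $A$ of codimension at most $k$.*

*Proof.* Take $L=\lceil C_1h\log^3W\rceil$, $\ell=\ell(L)$ and $H=\delta L/50$, and assume $k\ge12hL$. This is the required form of the condition on $k$. As $C_1\to\infty$, the ratio $\ell\log W/H$ tends to $0$ uniformly in $s$ and $W$. Also $e^\ell\ge4s$. The constants $C$ below do not depend on $C_1$. We can therefore choose $C_1$ so that Lemma 4.3 applies and each quantity $sW^{C\ell}$ that occurs is at most $e^{H/4}$.

*Step 1: reduction.* Apply Lemma 4.3, and keep the letters $\mu,\Delta,\nu,M$ for the restricted objects. Let $\omega_0$ be the core, and let $J$ be the sum of the terms that are not heavy. Then

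$$\Delta=y^{\omega_0}\Delta'+J,\qquad\deg\Delta'<L,\qquad\mu(|J|)\le se^{-H}M. \tag{4.1}$$

We will also use the bound $|e^\Delta-1|\le e^\lambda|\Delta|$.

*Step 2: a test function.* For the heavy terms $\omega_0\cup v$, put $b_v=a_{\omega_0\cup v}\,\mu(y^{\omega_0\cup v})$. Lemma 4.1 gives $R$, disjoint from $\omega_0$, with $|R|\le\ell$ and $|\sum_{v\supseteq R}b_v|\ge e^{-\ell}M$. On the subcube $\{y^{\omega_0}=1\}$, define

$$\phi_0(y)=(-1)^{\#\{j\in R:\,y_j=0\}}\,\frac{\mu(y[R\to1])}{\mu(y)}.$$

Summing over the coordinates in $R$ shows that $\mu(y^{\omega_0\cup v}\phi_0)$ equals $\mu(y^{\omega_0\cup v})$ if $R\subseteq v$, and equals $0$ otherwise. Hence $\mu(y^{\omega_0}\Delta'\phi_0)=\sum_{v\supseteq R}b_v$.

Put $\phi_1=\phi_0\,\Delta/(e^\Delta-1)$, where the ratio is $1$ at $\Delta=0$. Since $|\phi_0|\le e^{(\lambda+1)\ell}$, (4.1) gives

$$|\nu(y^{\omega_0}\phi_1)|=|\mu(y^{\omega_0}\Delta\phi_0)|\ge\big(e^{-\ell}-se^{(\lambda+1)\ell-H}\big)M\ge\tfrac12e^{-\ell}M .$$

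*Step 3: a single monomial.* Appendix A.2 constructs a polynomial $\phi$ in the variables outside $\omega_0$ such that

$$\Vert\phi-\phi_1\Vert_\infty\le e^{-\lambda-2\ell},\qquad\Vert\phi\Vert_*\le W^{C\ell}. \tag{4.2}$$

The total variation of $\nu$ is at most $e^\lambda sM\le e^{\lambda+\ell}M/4$. So $|\nu(y^{\omega_0}\phi)|\ge e^{-\ell}M/4$, and some monomial $y^U$ of $\phi$ satisfies

$$|\nu(y^{\omega_0\cup U})|\ge\tfrac14e^{-\ell}W^{-C\ell}M\ge e^{-H/2}M. \tag{4.3}$$

*Step 4: removing the long parts.* Suppose that $|U|>2L$. Then every heavy term misses at least $L$ variables of $U$. Since $(1-\delta)^L\le e^{-H}$, the left side of (4.3) is at most $e^\lambda se^{-H}M$, a contradiction. Thus $|U|\le2L$.

The core may be long, but it can be dropped. Where $y^{\omega_0}=0$ we have $\Delta=J$, so

$$|\nu(y^U)|\ge e^{-H/2}M-e^\lambda se^{-H}M\ge e^{-H}M.$$

Let $A$ be the subcube of Step 1 with $U$ also fixed to $1$. Its codimension is at most $10hL+2L\le k$. Relative to the original maximum mass, the total loss is at most $e^{(20h+1)H}\le e^k$. ∎

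### 4.2 Consistency of Subcube Search

We return to the setting of Chapter 3, with (A1) and (A2) at $x_0$. The polynomial $\Delta$ in (3.1) has at most $s+1$ terms, with $\Vert\Delta\Vert_\infty\le2\lambda$ and $\Vert\Delta\Vert_*\le2W$.

We choose $C_0$ so large that Theorem 4.4 holds for our $k$ with parameters $(3\lambda,2W,s+1)$. We also require that $\ell(2k_1)\le k$ at sparsity $s+1$, and that $6e^{6\lambda}(s+1)\le1/\kappa$.

**Lemma 4.5.** *Let $\varepsilon\in(0,1/2]$ and $\xi=\kappa^8\tau$. Suppose that, for a sufficiently large $C$,*

$$\zeta\le\eta\,e^{-C(r+\Lambda)},\qquad n\ge\eta^{-2}e^{C(r+s\Lambda)}\log(K/\varepsilon). \tag{4.4}$$

*With probability at least $1-\varepsilon$, for all nodes $u$, all cells of codimension at most $D$, all free $j$ and all $A$ of codimension at most $3k_1$, the groups of observations are non-empty and*

$$\mu(|\hat o_j-o_j|)\le\gamma,\qquad|\hat\theta_B-\theta_B|\le\xi,\qquad|\hat\nu(g)-\nu(g)|\le\xi\ \text{ for }g\in\{1_A,\ \hat g_j1_A\}.$$

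*Proof.* See Appendix A.3. ∎

**Lemma 4.6.** *On the event of Lemma 4.5, let $B$ have codimension at most $D$. If Split makes $B$ a leaf, then $M\le2\tau/\kappa$. Otherwise it returns between $1$ and $3k_1$ variables, and at least half of them are relevant for $\psi_u|_B$.*

*Proof.* By Theorem 4.4, with $M=0$ if $\Delta=0$,

$$\kappa M-\xi\le\hat m\le e^{2\lambda}(s+1)M+\xi.$$

This proves the claim for leaves. If $\hat m>\tau$, it gives

$$\xi\le\kappa^8\hat m,\qquad\kappa\hat m\le M\le2\hat m/\kappa. \tag{4.5}$$

*Suppose that Step 2 returns.* Its subcube satisfies $|\nu(A)|\ge(\kappa^7/2-\kappa^8)\hat m\ge\kappa^9M$. If $A$ fixes $t$ irrelevant variables, then (2.3), applied to each term, gives

$$|\nu(A)|\le e^{2\lambda}(s+1)(1-\delta)^tM\le\kappa^{-1}e^{-\delta t}M.$$

Hence $t\le10k/\delta\le k_1/2$, as required.

*Suppose that Step 3 is reached.* We first show that every term with $|\omega|\ge2k_1$ has $m_\omega<\kappa^4M$. If not, Lemma 4.2 lets us fix between $2k_1-k$ and $2k_1$ of its variables while keeping a mass of at least $\kappa^5M$. Theorem 4.4, applied to this restriction, gives a subcube of codimension between $k_1$ and $3k_1$ with $|\nu(A)|\ge\kappa^6M\ge\kappa^7\hat m$. Step 2 would then have returned.

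The shorter terms have $|a_\omega|\le\delta^{-2k_1}M$. For these we use $\mu(|\hat o_j-o_j|)\le\gamma$, and for the long terms we use $|\hat o_j-o_j|\le e^{\lambda+1}$. This gives

$$\mu\big(|e^\Delta-1|\,|\hat o_j-o_j|\big)\le e^{3\lambda+1}(s+1)\kappa^4M\le\kappa^3M.$$

Together with (4.5), it follows that

$$|\hat\nu(\hat g_j1_A)-\nu(g_j1_A)|\le2\kappa^3M. \tag{4.6}$$

Write $\Delta=\Delta_0+y_j\Delta_1$, and put $\tilde\mu(y)=\mu(y[j\to1])e^{\Delta_0(y)}$ on the free variables other than $j$. Summing over $y_j$ gives

$$\nu(g_j1_A)=\tilde\mu\big((e^{\Delta_1}-1)1_A\big). \tag{4.7}$$

This vanishes when $j$ is irrelevant.

It remains to show that (4.7) is large for some $j$ and $A$. By (3.1), $\mu(e^\Delta-1)=0$. Also $(e^\Delta-1)/\Delta\in[e^{-2\lambda},e^{2\lambda}]$. Therefore $|a_\emptyset|\le e^{4\lambda}\sum_{\omega\ne\emptyset}m_\omega$, and some non-constant term has mass at least $e^{-4\lambda}M/s$.

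Take $j$ in this term. Then $\Delta_1$ has a term of $\tilde\mu$-mass at least $e^{-6\lambda}M/s\ge\kappa M$. The measure $\tilde\mu$ is $(3\lambda,2W,\zeta)$-regular, and $\Vert\Delta_1\Vert_\infty\le2\lambda$, $\Vert\Delta_1\Vert_*\le W$. By Theorem 4.4, (4.7) is at least $\kappa^2M$ in absolute value for some $A$ of codimension at most $k$. Since $\kappa^2>4\kappa^3$, (4.6) shows that the maximizer in Step 3 is relevant. ∎

**Theorem 4.7.** *For every $\lambda\ge1$ there is $C$ with the following property. Suppose that (A1) and (A2) hold at $x_0$, with width $W$. Let $r\ge1$, $\eta\in(0,1]$ and $\varepsilon\in(0,1/2]$. Suppose that $n$ independent observations come from a $\zeta$-window at $x_0$, where $\zeta$ and $n$ satisfy (4.4). Then, with probability at least $1-\varepsilon$,*

$$|\hat f^\omega-f^\omega(x_0)|\le\eta\qquad\text{for all }\omega\text{ with }1\le|\omega|\le r.$$

*Algorithm 2 uses at most $n^2K^{C\Lambda}$ arithmetic operations. The model may contain interactions of order larger than $r$.*

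*Proof.* We work on the event of Lemma 4.5. Fix $u$ and $v\subseteq\Omega\setminus\{u\}$ with $|v|\le r$, and follow the point $1_v$ down the tree. There are two kinds of splits on this path.

- The returned set $T$ contains a relevant variable outside $v$. That variable is fixed to $0$, which removes a term of the restricted $\psi_u$. This happens at most $s$ times, with $|T|\le3k_1$ each time.
- All relevant variables of $T$ lie in $v$. Then $|T|\le2|T\cap v|$ by Lemma 4.6. These splits fix at most $2r$ variables in total.

By induction along the path, the codimension never exceeds $D$. So the path ends at a leaf $B$ made by Step 1 of Split. Only terms of size at most $r$ contribute to $\Delta(1_v)$, and hence

$$|\psi_u(1_v)-\theta_B|\le(s+1)\delta^{-r}M\le\delta^{-r}\tau/\kappa^2=2^{-r}\eta.$$

Since $\xi\le2^{-r}\eta$, we obtain $|\hat\psi_u(1_v)-\psi_u(1_v)|\le2^{1-r}\eta$. For $u\in\omega$, Möbius inversion gives

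$$f^\omega(x_0)=\sum_{v\subseteq\omega\setminus\{u\}}(-1)^{|\omega|-1-|v|}\,\psi_u(1_v),$$

and the same formula relates $\hat f^\omega$ to $\hat\psi_u$. There are at most $2^{r-1}$ summands, which proves the error bound.

One call of Split examines $K^{C\Lambda}$ subcubes and solves at most $K$ regressions with $K^{C\Lambda}$ predictors. The Frank–Wolfe method reaches accuracy $\gamma'$ in $O(W^2/\gamma')\le e^{C\Lambda}$ iterations (Jaggi (2013) [10]). So a call costs $nK^{C\Lambda}$. Every leaf has codimension at most $D+3k_1$. The number of cells and the size of each expansion are therefore at most $4^{D+3k_1+1}$, which is at most $n$ by (4.4). ∎

### 4.3 Recovering the Graph and the Distribution

**Corollary 4.8.** *Suppose that (A1), (A2) and the width bound $W$ hold at every $x$, and that (2.4) holds. Suppose that every non-zero $f^\omega$ has $|\omega|\le r$ and $P(|f^\omega(X)|\ge\alpha)\ge\pi_0$, where $\alpha\le1$. Put $\eta=\alpha/5$, and take $\zeta$ as in (4.4). Let a partition of the feature space into $N$ measurable pieces of kernel diameter at most $\zeta/\Theta$ be given. Let $n_0$ be the sample size in (4.4) with $\varepsilon/N$ in place of $\varepsilon$.*

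*Then $\lceil8Nn_0/\pi_0\rceil$ observations of $(X,Y)$ and at most $N$ runs of Algorithm 2 recover the set of non-zero log odds ratios, and hence the graph, with probability at least $1-2\varepsilon$.*

*Proof.* Each piece is a $\zeta$-window at any of its points. Run the algorithm on every piece that has $n_0$ observations, and report $\omega$ if $|\hat f^\omega|>\alpha/2$ in some run. All runs are accurate with probability at least $1-\varepsilon$, and then no zero function is reported.

For a non-zero $f^\omega$, some piece of probability at least $\pi_0/N$ meets $\{|f^\omega|\ge\alpha\}$. On this piece $|f^\omega|\ge\alpha-\zeta\ge4\alpha/5$, so an accurate run reports $\omega$. By the Chernoff bound, all pieces of probability at least $\pi_0/N$ receive $n_0$ observations, except with probability $Ne^{-n_0}\le\varepsilon$. ∎

Without features, $N=1$. For a Lipschitz kernel on $[0,1]^p$, a grid gives $N=O((1+\Theta/\zeta)^{2p})$. If all parameters except $K$ are fixed, the sample size is $O(\log K)$. If $s,\lambda,p,\Theta$ are fixed, the sample size and time remain polynomial when $r=O(\log K)$ and $\alpha,\pi_0\ge K^{-O(1)}$.

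**Corollary 4.9.** *Consider a model without features that satisfies (A1) and $\Vert\psi_j\Vert_*\le\lambda$ for all $j$, with interactions of arbitrary orders. Let $\rho\in(0,1)$. With probability at least $0.99$, one can find an MVB model within total variation distance $\rho$ of it, using time and observations at most*

$$e^{Cs\log^23s}\,K^{C\log^23s}\,\rho^{-C}.$$

*Proof.* Apply Theorem 4.7 with $W=\max(3,\lambda)$, $\eta=\rho^2/(8sK)$ and $r=\lceil\delta^{-1}\log(4K\lambda/\rho^2)\rceil$. Discard the estimates of size at most $\eta$. Only true interactions remain, and each coefficient of order at most $r$ has error at most $2\eta$. The fitted log odds are bounded by $\lambda+s\eta\le\lambda+1$, so (2.3) holds for both the true law $P$ and the fitted law $\hat P$.

Let $F$ be the true exponent in (2.1) minus the fitted one. Under either law,

$$E|F|\le2\eta sK+K\lambda(1-\delta)^r\le\rho^2/2.$$

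The symmetrized Kullback–Leibler divergence is $E_PF-E_{\hat P}F\le\rho^2$. Pinsker's inequality completes the proof. ∎

### 4.4 Lower Bounds

The sample size must be exponential in $r$. For $|\omega|=r$, the models with exponents $0$ and $3\eta y^\omega$ have symmetrized divergence at most $3\eta(e^{3\eta}-1)2^{-r}$. Distinguishing them needs $\Omega(2^r/\eta^2)$ observations. So $O(\log K)$ is the largest order that a sample of polynomial size can resolve.

For the running time, we restate the parity construction of [4, 14] in terms of $s$. A *statistical query* of tolerance $\xi$ returns the mean of a chosen function with values in $[-1,1]$, up to an arbitrary error of at most $\xi$.

**Proposition 4.10.** *Let $s\ge2$ and $m=1+\lfloor\log_2s\rfloor$. Consider the models without features that satisfy (A1) and $\Vert\psi_j\Vert_*\le1$, and whose non-zero log odds ratios have size at least $3^{-m}$. A deterministic algorithm that finds the graph of each such model from queries of tolerance $\xi$ needs at least $\xi^2\big(\binom Km-1\big)$ queries.*

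*Proof.* For $|S|=m$, put $\chi_S=\prod_{j\in S}(1-2y_j)$ and $P_S\propto\exp(3^{-m}\chi_S)$. This model is in the class, and its graph is the clique on $S$. Its density relative to the uniform law is $1+\tanh(3^{-m})\chi_S$. Answer each query by its uniform mean. By Parseval's identity, one answer is invalid for at most $\xi^{-2}$ sets $S$. All but one of the sets must be excluded. ∎

## Chapter 5. Concluding Remarks

In bounded MVB models, the exponent of $K$ in the cost of structure learning can be controlled by the number of non-zero log odds ratios per node, whatever their orders. At bounded width we obtain an exponent of $O(\log^2s)$, while statistical query algorithms need about $\log_2s$. We have not closed this gap.

Improving Theorem 4.4 to $k=O(\log s)$ would have a combinatorial consequence. Take a lattice with $s$ elements, top element $\hat1$ and Möbius function $\mathrm{mob}$. Put $\omega_z=\{z':z'\le z\}$, let $\mu$ be uniform, and let

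$$\Delta=t\sum_z2^{|\omega_z|}\,\mathrm{mob}(z,\hat1)\,y^{\omega_z}.$$

Every Fourier coefficient of $\Delta$ has absolute value $0$ or $t$, so $|\mu(\Delta1_A)|\le t$ for every subcube. Letting $t\to0$ in Theorem 4.4 gives $|\mathrm{mob}(z,\hat1)|\le e^k$. The improvement would thus bound the Möbius function of every lattice by a polynomial in its size. We do not know a proof of such a bound.

We also do not know whether the exponential dependence of our sample size on $s$, or on the dimension of the features, can be removed at the same exponent of $K$. The constants have not been optimized, and we report no numerical study.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 4.1

Put $\varrho=L/h\ge1$ and $N=\lceil h\sqrt\varrho\,\log_2(2e^2\varrho)\rceil$. Let $\mathrm{Ch}_N$ be the Chebyshev polynomial of degree $N$, and define

$$q(t)=\prod_{i=1}^h\Big(1-\frac ti\Big)\cdot\mathrm{Ch}_N\Big(\frac{2L+h-2t}{2L-h}\Big)\Big/\mathrm{Ch}_N\Big(\frac{2L+h}{2L-h}\Big).$$

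Then $q(0)=1$ and $q(1)=\dots=q(h)=0$. For integers $h<t\le2L$, the product has absolute value $\binom{t-1}h\le(2e\varrho)^h$, and the Chebyshev numerator has absolute value at most $1$. The denominator is at least $\frac12(1+\varrho^{-1/2})^N\ge\frac122^{N/\sqrt\varrho}$. Hence $|q(t)|\le2e^{-h}\le1/(2s)$ for $t=1,\dots,2L$. The degree of $q$ is $d=h+N$.

Let $v^*$ maximize $|b_v|$, and put $G(v)=q(|v\triangle v^*|)$. The distance $|v\triangle v^*|$ is affine in the indicator vector of $v$. Therefore $G(v)=\sum_{R\subseteq v}c_R$, with $c_R=0$ for $|R|>d$. Since $|G|\le1$ on sets of size at most $L$, Möbius inversion gives $|c_R|\le2^d$ for $|R|\le L$. Now

$$\tfrac12|b_{v^*}|\le\Big|\sum_vb_vG(v)\Big|=\Big|\sum_Rc_R\sum_{v\supseteq R}b_v\Big|.$$

Only subsets of size at most $d$ of the given sets contribute. As $d\ge h$, there are at most $s(e(1+\varrho))^d$ of them. One of them therefore satisfies

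$$\Big|\sum_{v\supseteq R}b_v\Big|\ge\frac{|b_{v^*}|}{2s\,(2e(1+\varrho))^d}.$$

Both $d$ and the logarithm of this denominator are $O(h\sqrt\varrho\log^22\varrho)=O(h\varrho^{2/3})$. ∎

### A.2 Proof of (4.2)

All functions here are restricted to $\{y^{\omega_0}=1\}$. Fix a value $z$ of the coordinates in $R$, and switch its zeros to ones one at a time. By Definition 2.3, on $\{y_R=z\}$ the function $\log\{\mu(y[R\to1])/\mu(y)\}$ is within $\zeta\ell$ of a polynomial $Q_z$ with $\Vert Q_z\Vert_\infty\le\lambda\ell$ and $\Vert Q_z\Vert_*\le W\ell$.

Let $E_N$ be the Taylor polynomial of the exponential of degree $N\ge e^2\lambda\ell$. Then

$$\Vert E_N(Q_z)-e^{Q_z}\Vert_\infty\le e^{\lambda\ell-N},\qquad\Vert E_N(Q_z)\Vert_*\le\sum_{i\le N}\frac{(W\ell)^i}{i!}\le W^Ne^\ell.$$

The function $t/(e^t-1)$ is analytic on $[-\lambda,\lambda]$. Its Chebyshev coefficients thus decay geometrically, and its truncated series $G_N$ has uniform error at most $Ce^{-N/C}$ (Trefethen (2013) [16], Chapter 8). The absolute coefficients of $\mathrm{Ch}_i(t/\lambda)$ sum to at most $3^i$. So $\Vert G_N(\Delta)\Vert_*\le C(3W)^N$.

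Define

$$\phi=G_N(\Delta)\sum_z(-1)^{\#\{j\in R:\,z_j=0\}}\,1\{y_R=z\}\,E_N(Q_z).$$

Then $\Vert\phi-\phi_1\Vert_\infty\le e^{C\ell}(e^{-N/C}+\zeta)$. Here $\zeta\le e^{-L}$, and $L/\ell$ is as large as we wish. The error is therefore at most $e^{-\lambda-2\ell}$ for $N=\lceil C'\ell\rceil$, with $C'$ depending only on $\lambda$. There are at most $2^\ell$ indicators, each of norm at most $2^\ell$. Hence $\Vert\phi\Vert_*\le C(3W)^N4^\ell W^Ne^\ell\le W^{C\ell}$. ∎

### A.3 Proof of Lemma 4.5

There are at most $(2K+1)^{D+3k_1+2}$ choices of $(u,B,j,A)$. We give each of the following statements failure probability $\varepsilon'$, where $\log(1/\varepsilon')=CD\log(K/\varepsilon)$, and take a union bound. This covers all cells, so the adaptive growth of the trees causes no difficulty.

By (2.3), each event $\{Y\in B,\ Y_u=b\}$ has probability at least $\delta^{D+1}$. By the Chernoff bound and (4.4), its count in each half is within relative error $\xi/10$ of its expectation. In particular, each count is at least $n'=n\delta^{D+1}/8$. The true log odds of $Y_u$ in $B$ are within $\zeta$ of $\theta_B$, so $|\hat\theta_B-\theta_B|\le\xi$.

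For the regressions we use a standard uniform bound (Kakade et al. (2008) [12]). For $N_*$ predictors in $[0,1]$ and at least $n'$ observations, with probability $1-\varepsilon'$ the empirical and expected logistic losses differ by at most $c\,W\sqrt{\log(2N_*/\varepsilon')/n'}$ on the $\ell_1$ ball of radius $W\ge 1$, where $c$ is absolute. Here $N_*\le(K+1)^{k_2}$, so the difference is at most $\gamma'$ by (4.4).

Restrict $\psi_j$ to the controls in $B$, and delete its terms of degree above $k_2$. This changes it by at most $W(1-\delta)^{k_2}\le\gamma'$ in $L^1(\mu)$. The logistic loss is $1$-Lipschitz, so this feasible polynomial has excess risk at most $\gamma'+\zeta\le2\gamma'$. The fitted polynomial therefore has excess risk at most $5\gamma'$.

The excess risk is a mean Kullback–Leibler divergence. By Pinsker's inequality, the fitted probabilities have $L^1(\mu)$ error at most $\sqrt{5\gamma'/2}\le\delta^2\gamma$. Clipping does not increase this error, and the odds are $\delta^{-2}$-Lipschitz on $[\delta,1-\delta]$. Thus $\mu(|\hat o_j-o_j|)\le\gamma$.

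Finally, condition on the first half of the sample. Each $g$ in the lemma is then a fixed function bounded by $e^{\lambda+1}$. The law of the cases is within a factor $e^{\pm2\zeta}$ of $e^\Delta\mu$. So $\hat\nu(g)$ has bias at most $C\zeta\le\xi/2$. By Hoeffding's inequality, its random error is at most $C\sqrt{\log(1/\varepsilon')/n'}\le\xi/2$. ∎

## References

[1] P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7, 2006.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[3] A. Blum and M. Singh. Learning functions of $k$ terms. *COLT*, 1990.

[4] G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. *NIPS*, 2014.

[5] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

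[6] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[7] S. Ding. Ph.D. thesis, University of Wisconsin–Madison, 2012. See also S. Ding, G. Wahba and X. Zhu, Learning higher-order graph structure with features by structure penalty, *NIPS*, 2011.

[8] J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.

[9] L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NIPS*, 2017.

[10] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[11] J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[12] S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.

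[13] A. T. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

[14] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[15] M. Schmidt and K. Murphy. Convex structure learning in log-linear models: beyond pairwise potentials. *AISTATS*, 2010.

[16] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[17] M. Vuffray, S. Misra and A. Y. Lokhov. Efficient learning of discrete graphical models. *NeurIPS*, 2020.

[18] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.
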